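# $\ell_p$ leverage score sampling under weight updates is possible only for integer $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnstile algorithms for regression allow arbitrary updates to the entries of a data matrix. We ask what happens when the stream updates the *weights* of the rows instead, as it does when records are inserted and deleted by value and may occur repeatedly. We show that $\ell_p$ leverage score sampling and $\ell_p$ regression are possible in $\operatorname{poly}(d,\log n)$ space if and only if $p$ is an integer. For every other $p>0$, there is a constant dimension in which any randomized algorithm needs $n^{\Omega(1)}$ bits on streams of length $n$, even for an $n^{\Omega(1)}$ approximation. Thus $\ell_1$ and $\ell_2$ regression are easy, while $\ell_{1.5}$ regression is hard. The lower bound also applies to Huber, Cauchy and Tukey regression, and extends to a zero-one law for monotone loss functions. The main step shows that functions from a low-dimensional space can vanish on a random hyperplane only to integer order, even when their size is measured in $L^1$.

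## 1 Introduction

Regression on very large data is usually carried out on a summary. A *coreset* is a small set of weighted rows with nearly the same loss as the input. A *sketch* is a random linear image of the input, which is easy to maintain while the data changes. Munteanu and Omlor (2024) combined the two. They sketch a matrix $A$ under additive updates to its entries and then extract an $\ell_p$ leverage score sample. Their algorithm treats all $p\in[1,2]$ alike.

In that model, every update names the index of the row it changes. Data often comes without such indexes. A table of counts records how often each observation $a$ occurred, and an update adds or removes one occurrence. The quantity that changes additively is then the weight $w_a$ in the objective $\sum_a w_a|az|^p$.

To apply an entrywise sketch, we would have to maintain the row $w_a^{1/p}a$. Its increments depend on the current weight, which we cannot afford to store. The difficulty disappears for $p=1$. For $p=2$, we can avoid it by keeping the Gram matrix. Since both endpoints are easy, one might expect the values between them to be easy too.

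> **Question 1:** *For which $p$ can we sample by $\ell_p$ leverage scores, or solve $\ell_p$ regression, in small space when the stream updates the weights of the rows?*

**Definition 1.1 (weight streams).** Let $d\le n$. A *weight stream* consists of at most $n$ updates $(a,\pm1)$ with rows $a\in\{-n,\dots,n\}^d$. Each update adds $\pm1$ to $w_a$. The weights start at zero and never become negative. We write $A$ for the matrix containing $w_a$ copies of each $a$ at the end. The $\ell_p$ leverage score of $a$ is
$$u_a=\sup_{Az\neq0}\frac{w_a|az|^p}{\|Az\|_p^p}.$$

An algorithm uses $s$ bits if, for every fixed random string, it has at most $2^s$ memory states, and its next state depends only on the current state and update. Random bits and computation are free. A *query* $z$ is revealed after the stream. Its entries are rational, with numerators and a common denominator bounded by $n$.

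### 1.1 Our contributions

The answer to Question 1 is: exactly for the integers.

1) For non-integer $p>0$, we prove an $n^{\Omega(1)}$ lower bound in constant dimension for leverage score sampling, for regression, and for estimating a single value $\|Az\|_p$ (Theorem 3.1). It holds for arbitrary streaming algorithms. This is our main result.

2) For integer $p$, we give a sampler and a coreset construction in $\operatorname{poly}(d,\log n)$ space (Theorem 2.1). This direction combines known tools.

3) The lower bound carries over to the standard robust losses. More generally, a monotone loss of polynomial growth is tractable precisely when it has an integer exponent at zero and an integer exponent at infinity that is at least as large (Theorem 3.2).

For $p\in(1,2)$, the hardness needs both deletions and repeated rows. Without deletions, online sampling applies (Woodruff and Yasuda, 2023). If all final weights are $0$ or $1$, each row can serve as its own index in the algorithm of Munteanu and Omlor.

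### 1.2 Comparison to related work

Inserting and deleting points by value is the setting of dynamic geometric streams (Indyk, 2004; Frahling and Sohler, 2005). Andoni and Nguyen (2012) maintained moments in this setting to approximate the width of a point set.

The closest work is by Chen, Khanna and Li (2022), who studied graphs under edge weight updates. They sketch cut sparsifiers, which correspond to $p=1$, in near-linear space; see Lin, Mirrokni and Woodruff (2026) for an improvement. For spectral sparsifiers, which correspond to $p=2$, they prove a $d^{21/20-o(1)}$ lower bound against a restricted class of linear sketches. We follow them in hiding one row behind random weights. Their lower bound is polynomial in the dimension, whereas ours is polynomial in the stream length for fixed dimension.

Khanna, Padaki, Singal and Waingarten (2025) proved a polynomial lower bound for the diameter in general metrics under deletions. They pass to linear sketches and then use duality to obtain a rank problem. Our proof has this outline too, but it leads to an analytic problem where theirs leads to graph minrank.

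The reduction to linear sketches goes back to Li, Nguyen and Woodruff (2014). Jiang, Liu and Yu (2026) extended it to streams of polynomial length. We prove the variant we need, following the Fourier approach of Hosseini, Lovett and Yaroslavtsev (2019), and claim no novelty for that step.

For static data, Li, Wang and Woodruff (2020) showed that *even* integers $p$ are exceptional in the dependence on the accuracy $\varepsilon$. There, constant accuracy is cheap for every $p$. Zero-one laws for functions of the frequencies themselves were introduced by Braverman and Ostrovsky (2010). We know of no previous superpolylogarithmic lower bound for constant-factor $\ell_p$ regression in fixed dimension with $p\le2$.

## 2 Algorithms and technical overview

Throughout, $C,c>0$ denote constants that may change between occurrences. They, and all implicit constants, depend only on $p$ and the loss function.

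### 2.1 Idea 1: tensor powers for integer exponents

For integer $p$ we have $w_a|az|^p=|\langle w_aa^{\otimes p},z^{\otimes p}\rangle|$. This is an $\ell_1$ problem whose rows are linear in the weights. We apply a Cauchy sketch (Indyk, 2006) and a CountSketch (Charikar et al., 2004) with random scaling (Andoni et al., 2011). As in Kapralov et al. (2014), each candidate row is tested in the direction in which it is most prominent.

**Algorithm 1** (sampling for integer $p$). Let $J=Cd\log n$ and $r=Ck\varepsilon^{-1}\log n$.

1. For every possible row $a$, draw $t_a$ uniformly from $(0,1)$. For $j\in[J]$, draw a bucket $h_j(a)\in[r]$, a sign $\xi_j(a)$, and a standard Cauchy variable $c_j(a)$ rounded to a multiple of $1/10$.
2. During the stream, maintain
$$Y_j=\sum_a c_j(a)w_aa^{\otimes p},\qquad B_{j,i}=\sum_{h_j(a)=i}\xi_j(a)\lceil1/t_a\rceil w_aa^{\otimes p}.$$
3. Let $\hat F(z)=\operatorname{median}_j|\langle Y_j,z^{\otimes p}\rangle|$.
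4. For every possible $a\neq0$, consider $\sup_{az\ne0}|az|^p/\hat F(z)$. If it is infinite, discard $a$. Otherwise, choose $z_a$ attaining at least half of it, and set $\ell_a=8|az_a|^p/\hat F(z_a)$.
5. Let $\tilde w_a$ be the lower quartile of the $J$ estimates
$$\frac{\xi_j(a)\langle B_{j,h_j(a)},z_a^{\otimes p}\rangle}{\lceil1/t_a\rceil(az_a)^p}.$$
6. Return $S=\{a: t_a\le k\tilde w_a\ell_a\}$ with weights $\max\{\tilde w_a,1/(k\ell_a)\}$.

**Theorem 2.1.** *Let $p$ be a positive integer, $k\ge1$ and $0<\varepsilon\le1/2$. Algorithm 1 uses $O(k\varepsilon^{-1}d^{p+1}\log^3n)$ bits. With probability $1-O(1/n)$:*

1) *$\hat F(z)$ is within a factor $2$ of $\|Az\|_p^p$ for all $z$;*
2) *the numbers $\bar u_a=w_a\ell_a$, which do not depend on the variables $t_a$, lie in $[2u_a,16u_a]$;*
3) *$\{a:(1+\varepsilon)t_a\le k\bar u_a\}\subseteq S\subseteq\{a:(1-\varepsilon)t_a\le k\bar u_a\}$;*
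4) *$|\tilde w_a-w_a|\le\varepsilon\tilde w_a$ for all $a\in S$.*

*For $k=Cd\varepsilon^{-2}\log(1/\varepsilon)$, the output preserves all values $\|Az\|_p^p$ up to $1\pm O(\varepsilon)$ with probability $0.9$.*

This is a statement about space only, since the extraction stage enumerates all possible rows.

### 2.2 Idea 2: few features allow only integer orders of vanishing

A linear sketch assigns a feature vector $\phi(x)\in\mathbb R^D$ to each point $x$ and stores the weighted sum of these vectors. A query is a hyperplane. Points at distance $t$ from it can carry weight $t^{-p}$ at unit cost. To detect an important point among them, the decoder needs a function $f=v\cdot\phi$ that decays like $t^p$ towards the hyperplane, but not much faster. For integer $p$, tensor powers provide such a function.

In general, $\phi$ can be arbitrarily irregular. However, the mean of $f^2$ over the parallel hyperplane at offset $t$ is a Radon transform. In high enough dimension, it is a smooth function of $t$ for most directions. This is classical; see Peres and Schlag (2000). A smooth non-negative function vanishes to even order, so the $L^2$ norm of $f$ vanishes to integer order.

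### 2.3 Idea 3: excluding spikes by means of rational functions

The loss is linear in the weights, so random weights only constrain the $L^1$ norm of $f$. This leaves a gap. For instance, $f$ could have size $t^{1.5}$ at most points and size $1$ on a $t^2$ fraction of them. Its $L^2$ norm would then have order $1$, while its $L^1$ norm has order $1.5$.

To exclude this, we project $v$ softly onto the functions that are small in $L^2$ at offset $t$. After a Taylor approximation, this projection is a bounded rational function of $t$ of degree $O(D)$. Such a function moves slowly outside a small set, even when there is no spectral gap. It follows that a function of $L^2$ order $j$ is essentially bounded *pointwise* by $t^j$. If its $L^1$ order exceeds $j$, then so does its $L^2$ order, which must therefore be at least $j+1$. We repeat this until we reach $\lceil p\rceil$.

To state the result, fix a non-integer $p>0$ and set
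$$q=\lceil p\rceil,\quad \kappa=p-q+1,\quad \sigma=\lceil8q^2(q+1)/\kappa\rceil,\quad m=2\sigma+3,\quad d(p)=m+1 .$$
For sufficiently small $\delta>0$, define scales and offsets by
$$\zeta_q=\delta,\qquad \eta_j=\zeta_{j+1}^{4/\kappa},\qquad \zeta_j=\eta_j^{q+1}\qquad(j=q-1,\dots,0),$$
$$T=\{\pm i\eta_j: 1\le i\le q,\ 0\le j<q\}.$$
Draw $\theta\in S^{m-1}$ and $\tau\in[0,1]$ uniformly and independently. Let $\nu_t$ be the standard Gaussian measure on $\mathbb R^m$ conditioned on $\theta\cdot x=\tau+t$.

**Lemma 2.2.** *Let $\phi:\mathbb R^m\to\mathbb R^D$ be Borel, with $\|\phi(x)\|_2\le1$ for all $x$ and $D\le\delta^{-1/(5q)}$. With probability at least $0.98$ over $(\theta,\tau)$, all $v\in\mathbb R^D$ satisfy*
$$\|v\cdot\phi\|_{L^2(\nu_\delta)}\le C\delta^{q}\max\Big\{\|v\|_2,\ \max_{t\in T}|t|^{-p}\|v\cdot\phi\|_{L^1(\nu_t)}\Big\}.$$

### 2.4 Idea 4: hiding a heavy row

We plant a point at distance $\delta$ from the hyperplane. It dominates the loss once its weight is well above $\delta^{-p}$. By the dual form of Lemma 2.2, the sketch cannot distinguish it from fluctuations of the other weights until its weight approaches $\delta^{-q}$. Since $p<q$, there is room between these thresholds.

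**Theorem 2.3.** *Let $D=\lfloor\delta^{-(q-p)/(10q)}\rfloor$. There is an integer $W^*\ge D^7$ and a joint distribution of rows $a^*,b$, an integer vector $\bar z$, and two weight streams $\mathcal S,\mathcal S^*$ in dimension $d(p)$ with final weights $w$ and $w+W^*\mathbf 1_{a^*}$. All lengths and entries are at most $\delta^{-C}$, and for $z=\bar z/(b\bar z)$:*

1) *$\sum_a w_a\max\{|az|,\eta_0/\delta\}^p\le W^*/D^4$, and $|az|\le C/\delta$ whenever $w_a>0$;*
2) *$b\bar z\ge100\|a^*\|_1$, and $a^*z\ge1/2$ with probability at least $0.99$;*
3) *given $\mathcal S$, the row $a^*$ takes each non-zero value with probability at most $\delta$;*
4) *for every deterministic algorithm with at most $\lfloor D^{1/3}\rfloor$ bits, the joint distributions of its final state and $(\bar z,b,a^*)$ under the two streams have total variation distance at most $0.1$.*

## 3 Applications

For a loss $g\ge0$, let $F_g(z)=\sum_aw_ag(az)$. In the regression problem, each row carries an integer response $y$, and we minimize $\sum w_{(a,y)}g(a\beta-y)$ over $\beta$.

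**Theorem 3.1.** *Let $p>0$ be a non-integer. Suppose that $g(t)=O(|t|^p)$ uniformly on $\mathbb R$ and $\inf_{|t|\ge1/4}g(t)>0$. There is $c>0$ such that, in dimension $d(p)$ and for all large $n$, each of the following tasks requires $n^c$ bits:*

1) *estimating $F_g(z)$ for one query within a factor $n^c$, with probability $2/3$;*
2) *finding an $n^c$-approximate regression solution for $g$, with probability $2/3$;*
3) *returning at most $n^c$ rows, so that each row with $\ell_p$ leverage score at least $1/2$ is included with probability $2/3$.*

Besides $g(t)=|t|^p$, this covers the Huber, Cauchy and Tukey losses, which all satisfy the hypothesis with $p=3/2$.

It also rules out coresets for the ReLU and probit losses of Munteanu and Omlor when $p$ is not an integer. Indeed, apply each update to both $a$ and $-a$, so that their complexity parameter $\mu$ equals $1$. The loss $\max\{0,t\}^p$ then sums to $\|Az\|_p^p$. A coreset for the $p$-probit loss $g$ yields the same quantity, because $g(Lt)/L^p\to\max\{0,t\}^p/p$ as $L\to\infty$.

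We call $g$ *tractable* if, for every fixed $d$, one can estimate $F_g(z)$ within a factor $n^{o(1)}$, with probability $2/3$, using $n^{o(1)}$ bits.

**Theorem 3.2.** *Let $g$ be even, and positive and non-decreasing on $(0,\infty)$. Assume $g(2t)\le Cg(t)$ for all $t$, and $g(t)\le C|t|^c$ near zero. Then $g$ is tractable if and only if the limits*
$$p_0=\lim_{t\to0^+}\frac{\ln g(t)}{\ln t},\qquad p_\infty=\lim_{t\to\infty}\frac{\ln g(t)}{\ln t}$$
*exist, are integers, and satisfy $p_0\le p_\infty$.*

## 4 Conclusion

Under entry updates, the boundary for small-space $\ell_p$ sampling lies at $p=2$. Under weight updates, the tractable exponents are the integers, and the tractable losses are essentially polynomials in $|t|$. We did not optimize constants: the proof gives $d(3/2)=388$ and a very small exponent $c$. We leave open whether fitting a line to weighted points in the plane under the $\ell_{1.5}$ loss is already hard.

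## A Preliminaries

We use the following standard facts. In the first two, the set system has VC dimension $V$, and $\alpha$ is the failure probability.

- **Uniform convergence.** A sample of size $C(V+\log(1/\alpha))$ estimates the measures of all sets within $0.05$.
- **Nets.** A sample of size $C\varepsilon^{-1}(V\log(2/\varepsilon)+\log(1/\alpha))$ meets every set of measure at least $\varepsilon$ (see Haussler and Welzl, 1987).
- **VC dimension.** Sets defined by $O(1)$ polynomial inequalities of bounded degree in $N$ real parameters have VC dimension $O(N)$ (Warren, 1968).
- **Sampling.** Let $p\ge1$ and $k=Cd\varepsilon^{-2}\log(1/\varepsilon)$. Keep each row independently with probability $\pi_a\ge\min\{1,ku_a\}$ and give it weight $w_a/\pi_a$. With probability $0.99$, all $\|Az\|_p^p$ are preserved up to $1\pm\varepsilon$. This is Bernstein's inequality on a net, as in Dasgupta et al. (2009).

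## B Tools for the analysis

**Lemma B.1.** *Let $1\le j\le q$ and $\ell\ge j\eta$. Let $F\ge0$ be $C^{2j}$ on $[-\ell,\ell]$ with $|F^{(2j)}|\le B$. If $F\le\varepsilon$ at $\pm\eta,\dots,\pm j\eta$, then*
$$F(t)\le C\big(\varepsilon(t/\eta)^{2j-2}+Bt^{2j}\big)\qquad\text{for }\eta\le|t|\le\ell .$$

*Proof.* Taylor's theorem gives $F(t)+F(-t)=P(t^2)+O(Bt^{2j})$ with $\deg P<j$. Lagrange interpolation at $\eta^2,\dots,(j\eta)^2$ gives $|P(t^2)|\le C(t/\eta)^{2j-2}(\varepsilon+B\eta^{2j})$. Now use $F(-t)\ge0$. ∎

**Lemma B.2.** *Let $r$ be a quotient of polynomials of degree at most $N$, with no poles and $|r|\le1$ on an interval. Within that interval, the set $\{|r^{(i)}|>B\}$ is a union of $O(iN)$ intervals, each of length at most $2iB^{-1/i}$.*

*Proof.* The degree of $r^{(i)}$ is at most $(i+1)N$, which bounds the number of intervals. On one of length $\ell$, the derivative $r^{(i)}$ has constant sign. The $i$-th finite difference of $r$ with step $\ell/i$ therefore has absolute value at least $B(\ell/i)^i$. It is also at most $2^i$. ∎

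**Lemma B.3.** *Let $\mathcal U$ be a set of $U$ rows, let $L\ge1$, and let $s\ge\log_2(UL)$ be a sufficiently large integer. There is a random sequence of $\operatorname{poly}(U,L,s)$ insertions, with total $X\in\mathbb Z^{\mathcal U}$, such that the following holds for every deterministic $s$-bit algorithm.*

*There is a function $\pi$ of the sequence that determines the resulting memory state. With probability $0.99$, it also determines a homomorphism $\Phi:\mathbb Z^{\mathcal U}\to G$ into an abelian group with $\log_2|G|=O(s^2)$ and the following property. If $\Phi(y)=0$ and $\|y\|_1\le2L$, then given $\pi$, the distributions of $X$ and $X+y$ have total variation distance at most $0.01$.*

*Proof.* Write $e(x)=e^{2\pi ix}$. We first choose a constant $\beta>0$ and a function $h(x)=\sum_{j\in\mathbb Z}c_je(jx)$ such that
$$h(x)=1-e(x)\ \text{ for }|x|\le\beta,\qquad \sum_j|c_j|\le0.01 .$$
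For this, multiply $1-e(x)$ by a periodic trapezoid that equals $1$ on $[-\beta,\beta]$ and vanishes outside $[-2\beta,2\beta]$. Then $\sum|c_j|\le C(\|h\|_2+\|h'\|_2)=O(\sqrt\beta)$.

Set $\rho=\beta/(4L)$, $\Lambda=\lceil18s/\rho^2\rceil$ and $K=4sU$. Insert independent blocks $X_1,\dots,X_K$, each with distribution $\mathcal B=\operatorname{Bin}(\Lambda,1/2)^{\mathcal U}$ and in a fixed order. Let $\pi$ list the states after each block. Given $\pi$, the blocks are independent, and the distribution $\mu_t$ of $X_t$ is $\mathcal B$ conditioned on an event. Except with probability $K2^{-2s}\le0.01$, all these events have measure at least $2^{-3s}$. Fix such a $\pi$.

Call $\omega\in(\mathbb R/\mathbb Z)^{\mathcal U}$ *heavy* if $\frac1K\sum_t|\hat\mu_t(\omega)|\ge1/2$. Call a set of frequencies *dissociated* if each non-trivial $\{0,\pm1\}$-combination has a coordinate at distance more than $\rho$ from zero. At such a combination, $|\hat{\mathcal B}|\le e^{-\Lambda\rho^2}\le2^{-18s}$.

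We argue as in Chang's lemma. Suppose that $r=18s$ heavy frequencies $\omega_i$ are dissociated. For some $t$ and unit complex numbers $\xi_i$, the variables $Z_i=\operatorname{Re}(\xi_ie(\omega_i\cdot x))$ satisfy $\mathbb E_{\mu_t}\sum Z_i\ge r/2$. By Jensen's inequality and convexity,
$$e^{r/4}\le2^{3s}\,\mathbb E_{\mathcal B}\prod_i\big(\cosh\tfrac12+Z_i\sinh\tfrac12\big)\le2^{3s}e^{r/8}(1+2^r2^{-18s}).$$
This is false for large $s$. Hence a maximal dissociated set of heavy frequencies $\omega_1,\dots,\omega_r$ has $r<18s$. Every heavy frequency is within $\rho$, in each coordinate, of a $\{0,\pm1\}$-combination of these.

Let $Q=\lceil18s/\rho\rceil$ and $\Phi(y)=(\lfloor Q\omega_i\rceil\cdot y\bmod Q)_{i\le r}$, where $\lfloor\cdot\rceil$ rounds to the nearest integer vector. If $\Phi(y)=0$ and $\|y\|_1\le2L$, then $\omega\cdot y$ is within $4L\rho=\beta$ of an integer for every heavy $\omega$.

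Let $F_y$ be the conditional probability mass function of $X+y$. The function $F_0-F_y-\sum_jc_jF_{jy}$ has Fourier transform
$$\big(1-e(\omega\cdot y)-h(\omega\cdot y)\big)\prod_t\hat\mu_t(\omega).$$
This vanishes at heavy frequencies. Elsewhere its modulus is at most $3\cdot2^{-K}$, by the AM–GM inequality. So the function itself is bounded pointwise by $3\cdot2^{-K}$. The support of $F_0-F_y$ has at most $2(K\Lambda+1)^U\le2\cdot2^{3sU}$ points. Summing over them gives $\|F_0-F_y\|_1\le0.01+6\cdot2^{-sU}\le0.02$. ∎

## C Analysis of Algorithm 1

*Proof of Theorem 2.1.* With probability $1-O(1/n)$, all coefficients of rows in the stream are at most $n^{O(1)}$. The $O(Jrd^p)$ counters then need $O(\log n)$ bits each. We abort on overflow.

Write $F(z)=\|Az\|_p^p$. Before rounding, $\langle Y_j,z^{\otimes p}\rangle$ is $F(z)$ times a standard Cauchy variable. The modulus of such a variable is below $3/4$ with probability less than $0.41$, and the same holds for exceeding $4/3$. The sets $\{Y:|\langle Y,z^{\otimes p}\rangle|\le y\}$ have VC dimension $O(d)$. By uniform convergence, the median lies in $[3/4,4/3]\cdot F(z)$ for all $z$. Rounding changes it by at most $F(z)/20$. This proves 1), and 2) follows.

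If $w_a=0$, the signs $\xi_j(a)$ are independent of the sketch. The probability that three quarters of the estimates are positive is then $e^{-\Omega(J)}$. By a union bound over the $(2n+1)^d$ possible rows, no absent row is returned.

Now let $w_a>0$. Put $\gamma=\varepsilon/(16k)$ and $x_b=w_b|bz_a|^p/F(z_a)$. The $x_b$ sum to $1$, and at most $n$ are non-zero. Hence
$$\mathbb E\sum_b\min\{\gamma,\lceil1/t_b\rceil x_b\}\le\sum_b2x_b(1+\ln(1/x_b))\le2+2\ln n .$$
By Chernoff's bound, the sum is $O(\log n)$ with probability $1-n^{-3}$. Condition on this for all present $a$.

In each repetition, Markov's inequality shows that the terms colliding with $a$ sum to less than $\gamma$ with probability $0.9$. In that case none of them is truncated, and the estimate of $w_a$ errs by at most
$$\gamma t_aF(z_a)/|az_a|^p\le\varepsilon t_a/(k\ell_a).$$
With probability $1-n^{-3}$, this holds in more than three quarters of the repetitions. Thus $k\ell_a|\tilde w_a-w_a|\le\varepsilon t_a$, which gives 3) and 4).

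Finally, each of the two outer sets in 3) samples rows independently with probabilities $\pi_a=\min\{1,k\bar u_a/(1\pm\varepsilon)\}\ge\min\{1,ku_a\}$. The returned weights equal $(1\pm O(\varepsilon))w_a/\pi_a$ for either sign. Apply the sampling fact to both sets. Since all terms of the loss are non-negative, the claim follows for $S$. ∎

## D Analysis of the order of vanishing

*Proof of Lemma 2.2.*

**Smoothness.** Let $\gamma_m$ be the standard Gaussian density and $H=\gamma_m\phi\phi^\top$. Since $\|H(x)\|_F\le\gamma_m(x)$, the $L^1$ and $L^2$ norms of $H$ are bounded independently of $D$. Let $M(u)$ be the integral of $H$ over the hyperplane $\theta\cdot x=u$. The Fourier transform of $M$ is $\xi\mapsto\hat H(\xi\theta)$. Polar coordinates and Plancherel's theorem give
$$\mathbb E_\theta\int\|\hat H(\xi\theta)\|_F^2\,|\xi|^{m-1}\,d\xi\le C .$$
Recall that $m-1=2\sigma+2$. Using Cauchy–Schwarz on $|\xi|>1$ and the boundedness of $\hat H$ elsewhere, we get
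$$\mathbb E_\theta\int\|\hat H(\xi\theta)\|_F(1+|\xi|)^\sigma\,d\xi\le C .$$
So with probability $0.99$ over $\theta$, the function $M$ agrees almost everywhere with a positive semidefinite $C^\sigma$ function whose derivatives up to order $\sigma$ are bounded by $C$. Fix such a $\theta$, and let $M$ denote this smooth version. Almost surely, it equals the hyperplane integral at the finitely many points $\tau+t$ with $t\in T\cup\{\delta\}$.

**Soft projections.** Fix $1\le j<q$, and abbreviate $\eta=\eta_j$, $\lambda=\eta^q$ and $\zeta=\zeta_j=\lambda\eta$. Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells, where $h=c\eta^{\kappa/(4q)}$. On each cell, a Taylor polynomial of degree less than $\sigma$ approximates $M$ within $Ch^\sigma\le\zeta^{2q}$, by the choice of $\sigma$. Adding $\zeta^{2q}I$ gives a piecewise polynomial $M^+$ with
$$M\preceq M^+\preceq M+2\zeta^{2q}I .$$
Let $P=M^+(M^++\lambda^2I)^{-1}$. On each cell, the entries of $P$ are rational functions of degree at most $\sigma D$ and are bounded by $1$.

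Apply Lemma B.2 to every entry, with $i=2j$ and $B=\eta^{-\kappa}/D$. It yields $O(D^3)$ exceptional intervals per cell, each of length at most $CD\eta^{\kappa/(2q)}$. The probability that $\tau$ is within $q\eta$ of one of them, or of a cell boundary, is at most
$$Ch^{-1}D^4\eta^{\kappa/(2q)}\le CD^4\delta^{1/q}\le C\delta^{1/(5q)},$$
where we used $\eta\le\delta^{4/\kappa}$. Hence, with probability $0.99$ over $\tau$ and for all $j$ at once, $P$ is smooth on $[\tau-q\eta,\tau+q\eta]$ and satisfies there
$$\|P^{(2j)}\|_{\rm op}\le\eta^{-\kappa}.\tag{1}$$
None of these events depends on $v$.

**Induction on the order.** Scale $v$ so that the maximum in the lemma is $1$. Put $f=v\cdot\phi$ and $\psi(t)=v^\top M(\tau+t)v$. At an offset $t\in T\cup\{\delta\}$, we take norms with respect to $\gamma_1(\tau+t)\nu_t$, whose mass lies between $c$ and $1$. Then $\psi(t)=\|f\|_2^2$ and $|f|\le1$. For $t\in T$ we also have $\|f\|_1\le|t|^p$.

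We claim that for $j=0,\dots,q$,
$$\psi(t)\le Ct^{2j}\qquad\text{whenever }\zeta_j\le|t|\le1.\tag{2}$$
The case $j=0$ is immediate, and the case $j=q$, $t=\delta$ is the lemma. Assume (2) for some $j<q$, and write $\eta=\eta_j$. We first show
$$\psi(t)\le C\eta^{2j+\kappa/2}\qquad\text{for }t\in\{\pm\eta,\dots,\pm q\eta\}.\tag{3}$$
For $j=0$ this follows from $\psi(t)\le\|f\|_1\le C\eta^p$. For $j\ge1$, consider
$$R(t)=v^\top P(\tau+t)v=\min_{u\in\mathbb R^D}\big\{\|v-u\|_2^2+\lambda^{-2}u^\top M^+(\tau+t)u\big\}.$$
The identity is checked in an eigenbasis of $M^+$. Taking $u=v$ and using (2), we get $R\le C\zeta^{2j}/\lambda^2$ at $\pm\zeta,\dots,\pm j\zeta$. By Lemma B.1 and (1), the offsets in (3) satisfy
$$R(t)\le C\Big(\frac{\zeta^{2j}}{\lambda^2}\Big(\frac\eta\zeta\Big)^{2j-2}+\eta^{2j-\kappa}\Big)\le C\eta^{2j-\kappa}.$$

At such an offset, let $u$ be the minimizer. Split $f=f_1+f_2$ with $f_1=(v-u)\cdot\phi$ and $f_2=u\cdot\phi$. Then $|f_1|\le\sqrt R$ pointwise, and $\|f_2\|_2\le\lambda\sqrt R$. Therefore
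$$\psi(t)=\langle f,f_1\rangle+\langle f,f_2\rangle\le\sqrt R\,(\|f\|_1+\lambda)\le C\eta^{j-\kappa/2+p}.$$
Since $p-j\ge\kappa$, this proves (3).

Finally, apply Lemma B.1 to $\psi$ with index $j+1$. It gives $\psi(t)\le C(\eta^{\kappa/2}t^{2j}+t^{2j+2})$ for $\eta\le|t|\le1$. As $\eta^{\kappa/2}=\zeta_{j+1}^2$, we obtain (2) for $j+1$. ∎

## E Analysis of the hard distribution

*Proof of Theorem 2.3.* All $o(1)$ terms refer to $\delta\to0$.

**Rows and query.** Let $\Delta=\lceil\eta_0^{-2}\rceil$, and let $C_0\ge2$ be a large constant. A point $x\in\mathbb R^m$ defines the row $[x]=(\lfloor\Delta x\rceil,\Delta)$ if $\|x\|_2\le C_0$, and the zero row otherwise. Let $\mathcal U$ be the set of these rows. Draw $(\theta,\tau)$ and $x^*\sim\nu_\delta$, and set
$$a^*=[x^*],\qquad b=[(\tau+\delta)\theta],\qquad \bar z=\lfloor\Delta^2(\theta,-\tau)\rceil .$$
Then $b\bar z=(1+o(1))\Delta^3\delta$, and for $\|x\|_2\le C_0$,
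$$[x]z=(1+o(1))\,\frac{\theta\cdot x-\tau+O(\eta_0^2)}{\delta}.\tag{4}$$
Choosing $C_0$ so that $\|x^*\|_2\le C_0$ with probability $0.99$ proves 2).

**Weights.** We draw two kinds of points, each with an *amplitude*.

- The *far* points $y_1,\dots,y_{100D}$ are independent of each other and of everything else. Each has the unconditional distribution of $x^*$ and amplitude $1$.
- For each $t\in T$ and $0\le i\le I=\lceil q\log_2(1/\eta_0)\rceil$, we draw a group of $2^iD^2$ independent *near* points from $\nu_t$, with amplitude $2^{-i}|t|^{-p}$.

List the near points as $x_1,\dots,x_N$, with amplitudes $\alpha_1,\dots,\alpha_N$. Set $W=100DN$ and $W^*=W\lceil D^7\delta^{-p}\rceil$. A point of amplitude $\alpha$ adds to its row an independent weight, uniform in $\{0,\dots,\lfloor W\alpha\rfloor\}$. This defines $w$.

By (4), each group of near points contributes $O(D^2W\delta^{-p})$ to the sum in 1), and the far points contribute $O(DW\delta^{-p})$. There are $O(\log(1/\delta))=o(D)$ groups, so 1) holds.

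**Streams.** Let $L\le\delta^{-C}$ bound the total final weight, and let $s=\lfloor D^{1/3}\rfloor$. Both streams begin with the insertions of Lemma B.3, drawn independently of the above. They then move each coordinate monotonically to its final value, in a fixed order. Weights thus stay non-negative, and the second part of each stream depends only on the difference between the final weights and $X$.

Given $(\theta,\tau)$, the point $x^*$ is independent of $\mathcal S$. Each rounding cell has $\nu_\delta$-measure $O(1/\Delta)$. This proves 3).

To prove 4), fix an algorithm and condition on a good value of $\pi$ in Lemma B.3. We obtain $\Phi$ with $|G|\le2^D$. Write $\Phi(x)$ for the image of a single copy of $[x]$.

**From the group to real features.** Scan the far points in order. Keep $y_i$ if $\Phi(y_i)$ is not a $\{0,\pm1\}$-combination of the images kept so far. The kept points $y'_1,\dots,y'_{D'}$ have images with distinct subset sums, so $D'\le D$.

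Call $x$ *represented* if $\Phi(x)=\sum_i\phi_i(x)\Phi(y'_i)$ for some $\phi(x)\in\{0,\pm1\}^{D'}$. Fix one such vector for each represented row, and let $\phi(x)=0$ otherwise.

For every $i$, the probability that $x^*$ is not represented is at most the probability that $y_i$ is kept. These $100D$ probabilities sum to at most $D$. So $x^*$ is represented with probability at least $0.99$. Note that $\phi$ is independent of $(\theta,\tau)$.

**The near points control $L^1$ norms.** Define a norm on $\mathbb R^{D'}$ by
$$\|v\|_*=\max\Big\{\|v\|_\infty,\ \max_j\alpha_j|v\cdot\phi(x_j)|\Big\}.$$
The set $\{x:|v\cdot\phi(x)|>2^i|t|^p\|v\|_*\}$ contains no point of the group $(t,i)$. Sets of the form $\{|v\cdot\phi|>y\}$ have VC dimension $O(D)$. By the net theorem, with probability $0.99$ our set has $\nu_t$-measure at most $2^{-i}$, simultaneously for all $v,t,i$. Summing over $i$ gives
$$\|v\cdot\phi\|_{L^1(\nu_t)}\le\big((1+2I)|t|^p+2^{-I}D\big)\|v\|_*\le2D|t|^p\|v\|_* .$$
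Apply Lemma 2.2 to $\phi/\sqrt D$ and $\sqrt D\,v$. Except with further probability $0.02$, all $v$ satisfy
$$\|v\cdot\phi\|_{L^2(\nu_\delta)}\le CD\delta^q\|v\|_*.\tag{5}$$

**Duality.** Take an Auerbach basis $v_1,\dots,v_{D'}$ for $\|\cdot\|_*$. It consists of unit vectors, and every vector of the unit ball has coefficients in $[-1,1]$. The dual norm of $\phi(x^*)$ is therefore at most $\sum_i|v_i\cdot\phi(x^*)|$. By (5) and Markov's inequality, this is at most $CD^2\delta^q$ with probability $0.99$.

The dual unit ball is the symmetric convex hull of the coordinate vectors and the vectors $\alpha_j\phi(x_j)$. Hence
$$\phi(x^*)=\sum_jc_j\alpha_j\phi(x_j)+u,\qquad\sum_j|c_j|+\|u\|_1\le CD^2\delta^q,$$
where we may take $c_j=0$ for points that are not represented.

Let $n_j$ be $W^*c_j\alpha_j$ rounded towards zero, and let $u'=W^*\phi(x^*)-\sum_jn_j\phi(x_j)$. This is an integer vector with $\|u'\|_1\le W^*\|u\|_1+DN$. In $G$ we obtain the exact relation
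$$W^*\Phi(x^*)=\sum_jn_j\Phi(x_j)+\sum_iu'_i\Phi(y'_i).$$

**Indistinguishability.** Condition on $(\theta,\tau)$ and all points, so that only the weights and $X$ remain random. By the last relation, adding the planted row has the same effect on $\Phi(w)$ as shifting the independent uniform weights by $n_j$ and $u'_i$. In total variation, this changes the distribution of $\Phi(w)$ by at most
$$\sum_j\frac{|n_j|}{W\alpha_j}+\frac{\|u'\|_1}{W}\le CD^9\delta^{q-p}+0.01\le0.02,$$
since $\delta^{q-p}\le D^{-10}$.

We can thus couple the two final weight vectors so that their images under $\Phi$ agree with probability $0.98$. By Lemma B.3, the second parts of the two streams are then within distance $0.03$. They start from the same memory state, so the same bound holds for the final states. The excluded events have total probability at most $0.06$, which proves 4). ∎

## F Application to sampling, regression and general loss functions

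*Proof of Theorem 3.1.* Choose $\delta=n^{-c'}$ with $c'$ so small that all streams and queries below fit Definition 1.1. Then $D=n^{\Omega(1)}$. For each task, we turn an algorithm with approximation factor or output size $D$ into a test. The test uses only the final state, the random string and $(\bar z,b,a^*)$. It accepts $\mathcal S^*$ with probability at least $0.66$, and $\mathcal S$ with probability at most $1/3$. Averaging item 4) of Theorem 2.3 over the random string shows that this needs more than $\lfloor D^{1/3}\rfloor$ bits.

1) Under $\mathcal S$ we have $F_g(z)\le CW^*/D^4$. Under $\mathcal S^*$ we have $F_g(z)\ge cW^*$ with probability $0.99$. Accept if the estimate exceeds $W^*/D^2$.

2) Give all rows the response $0$. After the stream, insert $b$ with response $1$, and the $d$ rows of the integer matrix $(b\bar z)I-\bar zb$ with response $0$. Each new row gets weight $V=\lceil W^*/D^2\rceil$. Accept if the returned solution $\beta$ has a residual of absolute value at least $1/4$ on some new row.

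Under $\mathcal S$, the vector $z$ fits the new rows exactly. A $D$-approximate solution thus costs at most $CW^*/D^3=o(V)$, and the test rejects.

Under $\mathcal S^*$, the zero vector costs $O(V)$, so a $D$-approximate solution costs $o(W^*)$. If the test rejected, we would have $b\beta\ge3/4$ and $\|\beta-(b\beta)z\|_\infty\le1/(4b\bar z)$. When $a^*z\ge1/2$, this implies $a^*\beta\ge3/8-1/400>1/4$. The cost would then be $\Omega(W^*)$, a contradiction.

3) Accept if $a^*$ is non-zero and is returned. Under $\mathcal S^*$, the direction $z$ shows that $u_{a^*}\ge1/2$ with probability $0.99$. Under $\mathcal S$, the test accepts with probability at most $D\delta=o(1)$. ∎

*Proof of Theorem 3.2.* Suppose the condition holds. Then $p_0\ge1$, and every non-zero value $|az|$ lies in $[1/n,dn^2]$. On this range and at zero, $g(t)$ is within a factor $n^{o(1)}$ of $|t|^{p_0}+|t|^{p_\infty}$. Two copies of the estimator $\hat F$ from Theorem 2.1 therefore suffice.

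Suppose the condition fails. We claim that there are a non-integer $p>0$, a constant $c>0$, and infinitely many $N\to\infty$ with scales $t_N\in[1/N,N]$ such that
$$g(ut_N)\le N^{o(1)}u^pg(t_N)\qquad\text{for }N^{-c}\le u\le N^c.\tag{6}$$

- If one limit exists and is not an integer, let $p$ be that limit, and take $t_N=N$ or $t_N=1/N$ accordingly.
- If both exist and $p_0>p_\infty$, choose a non-integer $p$ strictly between them. Then $g(t)\le C|t|^p$ everywhere, and $t_N=1$ works.
- If one limit does not exist, choose a non-integer $p$ strictly between the lower and upper limits. Let $h(x)=\ln g(e^x)-px$. Monotonicity and doubling give $|h(x)-h(x')|\le C(1+|x-x'|)$. Towards the relevant end of the real line, $h(x)/|x|$ is infinitely often above some $\varepsilon>0$ and infinitely often below $-\varepsilon$.

  Take $x_1$ far out with $h(x_1)\le-\varepsilon|x_1|$, and let $x_0$ maximize $h$ between $0$ and $x_1$, up to an additive $1$. As $|x_1|\to\infty$, we have $h(x_0)\to\infty$. Hence $|x_0|\to\infty$ and $|x_1-x_0|\ge c|x_0|$ for some $c\in(0,1)$. So (6) holds with $t_N=e^{x_0}$ and $N=e^{|x_0|}$.

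By doubling, we may round $t_N$ to a power of two. Apply Theorem 2.3 with $\delta=N^{-c'}$, where $c'$ is small enough that $[\eta_0/\delta,C/\delta]\subseteq[N^{-c},N^c]$. Use the query $t_Nz$, so that $n=N^{O(1)}$.

By monotonicity, (6) and item 1), the loss under $\mathcal S$ is at most $N^{o(1)}g(t_N)W^*/D^4$. Under $\mathcal S^*$ it is $\Omega(g(t_N)W^*)$ with probability $0.99$. Since $D=n^{\Omega(1)}$, item 4) shows that $g$ is not tractable. ∎
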